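\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\title{Stable non-minimal fixed points of threshold-linear networks\\ on finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of a threshold-linear network (TLN) is \emph{minimal} when its support contains no smaller fixed point support. Geneson (2025) showed that stable fixed points of competitive TLNs need not be minimal, using neurons with unequal roles. We ask whether the uniform fixed point of a network of interchangeable neurons can be stable and non-minimal. For competitive TLNs on a finite group $G$, with translation-invariant weights and constant positive input, we give a complete answer. If $G$ is abelian or isomorphic to $Q_8\times\Z_2^\ell$, then a stable uniform fixed point attracts every trajectory. On every other finite group, it can coexist with a stable fixed point of smaller support. We also prove that a chain of subgroups can be realized as a chain of stable supports in such a network if and only if no term is normal in the next. The smallest example has six neurons. Finally, for every transitive action of a symmetric group or of a group of odd order, we show that stability of the uniform fixed point forces minimality exactly when the real permutation representation is multiplicity-free.
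\end{abstract}

\section{Introduction}
A threshold-linear network (TLN) is a system of neurons whose firing rates relax toward rectified linear functions of one another. Its stable fixed points serve as stored patterns, and each pattern is recorded by its support, the set of active neurons. Curto et al.\ \cite{cgm0} conjectured that a stable fixed point is always \emph{minimal}, meaning that no other fixed point is supported strictly inside it. Geneson \cite{gen} disproved this with a competitive network on three neurons, and built arbitrarily long chains of nested stable supports from it.

Several conditions are known to prevent nesting. Curto and Morrison \cite{cm} proved that the stable supports form an antichain when the weight matrix is symmetric. In combinatorial TLNs, fixed points supported on cliques are minimal \cite{cgm,gen}, although stable supports need not be cliques \cite{gen2}. For the closely related Lotka--Volterra equations, Hong and Pego \cite{hp} showed that an internally $D$-stable community contains no smaller stable community. They also gave nested stable communities on three species.

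The three-unit examples in \cite{gen,hp} have one distinguished unit that can suppress the other two. This raises a question that does not appear to have been studied: can a stable fixed point be non-minimal when its active neurons are all interchangeable, and which symmetry groups rule this out? A competitive network with a transitive symmetry group and positive input has a \emph{uniform state}, in which all neurons fire at the same rate. We are asking whether that state can be stable while a fixed point of smaller support exists. Ring networks \cite{bbs} and double-ring networks \cite{xhs} are standard models with transitive symmetry. Coexistence of a stable uniform state with a localized state is also a standard feature of working memory models \cite{flr}.

We answer the question completely for networks whose neurons are the elements of a finite group $G$ and whose weights are invariant under translation. If $G$ is abelian, or is the product of the quaternion group $Q_8$ with copies of $\Z_2$, then a stable uniform state is globally attracting. Every other finite group carries a competitive network in which the stable uniform state contains a smaller \emph{stable} fixed point. Thus this kind of bistability is impossible on a ring or a torus, and possible on every double ring with nonabelian dihedral symmetry. We also determine which chains of subgroups can be chains of stable supports.

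The global convergence follows from a classical Lyapunov argument, and our contribution is the converse. Symmetry leaves no freedom in the input, so the weights alone must create the smaller fixed point and stabilize both states. For general transitive actions we obtain an exact criterion for minimality in three further families, but not for every action.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:example} gives an example with six neurons. In Section~\ref{sec:minimal}, we prove that multiplicity-free symmetry forces minimality and deduce that six neurons are necessary. In Section~\ref{sec:chains}, we characterize the realizable chains of subgroups. In Section~\ref{sec:class}, we treat groups whose subgroups are all normal and finish the classification. Section~\ref{sec:transitive} concerns other transitive actions, and Section~\ref{sec:conclusion} lists open problems.

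\section{Preliminaries: Networks with Transitive Symmetry}\label{sec:prelim}
A TLN on a finite set $\Omega$ of neurons is the system
\[
\dot x=-x+[Wx+b]_+,
\]
where $[\cdot]_+$ takes the positive part of each coordinate. It is \emph{competitive} if $W_{ii}=0$, $W_{ij}\le 0$ and $b_i\ge0$ for all $i,j$. Our inputs are constant and positive, so after rescaling we take $b=\one$, the all-ones vector. We write $J$ for the all-ones matrix, $\one_\sigma$ for the indicator vector of $\sigma$, and $B_\sigma$ for the principal submatrix of $B$ on $\sigma$. Norms are Euclidean norms and the associated operator norms.

Put $A=I-W$. A vector $x\ge0$ with support $\sigma$ is a fixed point exactly when
\[
(Ax)_i=1\quad(i\in\sigma),\qquad (Ax)_j\ge1\quad(j\notin\sigma).
\]
It is \textbf{strict} if the inequalities are strict. A matrix is \emph{positive stable} if its eigenvalues have positive real parts, and the fixed point is \textbf{stable} if $A_\sigma$ is positive stable. A strict stable fixed point attracts a neighborhood of itself and survives small changes of the weights \cite[Section 7]{gen}.

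Let $\Gamma$ be a transitive group of permutations of $\Omega$. A matrix $B$ is \emph{equivariant} if $B_{gi,gj}=B_{ij}$ for all $g\in\Gamma$. Such a matrix has constant diagonal, and all of its row and column sums are equal. A \textbf{$\Gamma$-network} is a competitive TLN with $b=\one$ and equivariant $W$. Its \textbf{uniform state} is the fixed point $\one/s$, where $s$ is the row sum of $A$. When a group $G$ acts on itself by left multiplication, we speak of a \textbf{Cayley network} on $G$. We consider two mutually exclusive properties.
\begin{itemize}
\item $\Gamma$ \textbf{forces minimality} if the uniform state of a $\Gamma$-network is minimal whenever it is stable.
\item $\Gamma$ \textbf{admits nesting} if some $\Gamma$-network has a stable uniform state and a strict stable fixed point of smaller support.
\end{itemize}
The first property also applies inside larger networks. If a stable support $\sigma$ of any TLN induces a $\Gamma$-network and $\Gamma$ forces minimality, then $\sigma$ is minimal, because a fixed point supported in $\sigma$ is also a fixed point of the subnetwork.

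Representations are real unless stated otherwise. The orthogonal projection $P_U$ onto an invariant subspace $U\subseteq\R^\Omega$ is equivariant, and isomorphic irreducible subspaces are related by an equivariant isometry. The sum of all copies of one irreducible representation is an \emph{isotypic component}. These components are mutually orthogonal and are preserved by equivariant matrices. The trivial component is $\R\one$. We call $\Gamma$ \textbf{multiplicity-free} if no irreducible representation occurs twice in $\R^\Omega$.

We will enforce the sign conditions on $W$ by adding strong uniform inhibition, a standard device that is also used in \cite{gen2}.

\begin{lemma}\label{lem:inhibit}
Let $B$ be equivariant, and let $\kappa$ be so large that $B+\kappa J$ has positive entries. Then $A=(B+\kappa J)/(B_{ii}+\kappa)$ defines a $\Gamma$-network with the following properties.
\begin{enumerate}
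\item If $x\ge0$ is nonzero and $Bx$ takes its minimum value at every neuron in the support of $x$, then a positive multiple of $x$ is a fixed point. It is strict if the minimum is taken nowhere else.
\item If $B_\sigma$ has constant row and column sums and is positive stable on the zero-sum vectors of $\R^\sigma$, then $A_\sigma$ is positive stable.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A$ is equivariant, with positive entries and unit diagonal. The vector $Ax$ is positive and takes its minimum at the same neurons as $Bx$. Dividing $x$ by this minimum proves (1). For (2), $A_\sigma$ has a positive eigenvalue on the constant vectors and is a positive multiple of $B_\sigma$ on the zero-sum vectors.
\end{proof}

\section{Example: Nested Stable States on Six Identical Neurons}\label{sec:example}
Take $b=\one$ and
\[
W=-\frac14\begin{bmatrix}
0&1&6&1&1&5\\
6&0&1&1&5&1\\
1&6&0&5&1&1\\
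1&1&5&0&1&6\\
1&5&1&6&0&1\\
5&1&1&1&6&0
\end{bmatrix}.
\]
The permutations $(1\,2\,3)(4\,6\,5)$ and $(1\,4)(2\,5)(3\,6)$ preserve $W$. They generate a transitive copy of $S_3$, so this is a Cayley network on $S_3$.

\subsection*{The uniform state}
The rows of $4A$ sum to $18$, so the uniform state is $\frac29\one$. On vectors of the forms $(v,v)$ and $(v,-v)$, the matrix $4A$ acts by
\[
\begin{bmatrix}5&2&11\\7&9&2\\6&7&5\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}3&0&1\\5&-1&0\\-4&5&3\end{bmatrix}.
\]
The characteristic polynomials are $(z-18)(z^2-z+3)$ and $(z-4)(z^2-z+3)$. All roots have positive real part, so the uniform state is stable.

\subsection*{Support $\{1,4\}$}
For $x=\frac45\one_{\{1,4\}}$ we have $Ax=\frac15(5,7,6,5,7,6)$, so $x$ is a strict fixed point. The eigenvalues of $A_{\{1,4\}}$ are $5/4$ and $3/4$, so it is stable. By symmetry, $\{2,6\}$ and $\{3,5\}$ are stable supports as well.

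These three supports are the left cosets of a subgroup of order two. That subgroup is not normal in $S_3$, and Section~\ref{sec:chains} shows that this is the reason the example exists.

\section{Minimality for Multiplicity-Free Symmetry}\label{sec:minimal}
We next show that the example has no analogue on a single ring or on fewer neurons. The Lyapunov function below is the usual one for diagonally stable neural networks; see Forti and Tesi \cite{ft}.

\begin{proposition}\label{prop:mf}
Suppose that $\Gamma$ is multiplicity-free. If the uniform state of a $\Gamma$-network is stable, then it attracts every trajectory. In particular, $\Gamma$ forces minimality.
\end{proposition}

\begin{proof}
Each irreducible subspace $X$ is an isotypic component, so $A$ and $A^T$ preserve it. The eigenspaces of $(A+A^T)/2$ are invariant, so this matrix acts on $X$ as a scalar $c_X$. Hence $A|_X$ is $c_XI$ plus a skew-symmetric map, and its eigenvalues have real part $c_X$. Stability therefore makes $A+A^T$ positive definite.

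Let $p\one$ be the uniform state. Along a trajectory, put $u=Wx+\one$ and $y=[u]_+-p\one$. Then $\dot u=-(u-p\one)+Wy$. Since $p>0$, the function
\[
V(u)=\sum_i\int_p^{u_i}\bigl([s]_+-p\bigr)\,ds
\]
is positive except at $p\one$ and tends to infinity with $\|u\|$. Since $y_i(u_i-p)\ge y_i^2$, we have $\dot V\le-y^TAy$, which is negative unless $u=p\one$. Thus $u\to p\one$, and $\dot x=-x+[u]_+$ gives $x\to p\one$.
\end{proof}

An abelian group acting on itself is multiplicity-free, because each complex character occurs once. So is $Q_8$, whose real regular representation is the sum of four distinct characters and one irreducible representation of dimension four. If $\Gamma$ is multiplicity-free on $\Omega$, then so is $\Gamma\times\Z_2$ on $\Omega\times\Z_2$, since each irreducible subspace gives one even and one odd irreducible subspace. Proposition~\ref{prop:mf} therefore covers Cayley networks on abelian groups and on $Q_8\times\Z_2^\ell$.

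\begin{corollary}
Every transitive group on at most five neurons forces minimality.
\end{corollary}

\begin{proof}
A vector that transforms by a given one-dimensional representation is determined by one coordinate. So a repeated irreducible representation has dimension at least two, which requires $|\Omega|\ge1+2+2$. If $|\Omega|=5$, then $\Gamma$ contains a $5$-cycle, and every $\Gamma$-network is a Cayley network on $\Z_5$.
\end{proof}

\begin{remark}
The symmetry must act on the support itself, since non-uniform stable states of a ring can be nested. The construction in \cite[Section 5]{gen} gives a five-neuron network with $b=\one$ and stable supports of sizes $3$ and $5$. Place its neurons at $s_i=10^i$ in $\Z_{10^7}$. Give the difference $s_i-s_j$ the weight $W_{ij}$, and give every other nonzero difference the weight $-M$. Any other neuron has at most one expression $s_i+s_l-s_j$, up to exchanging $i$ and $l$. It therefore receives the weight $-M$ from all but at most two of the five neurons, and both fixed points survive when $M$ is large.
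\end{remark}

\section{Chains of subgroups as nested stable supports}\label{sec:chains}
The smaller supports in our example were cosets of a subgroup. We now determine which subgroups, and more generally which chains of subgroups, can play this role.

\begin{theorem}\label{thm:chain}
Let $H_1\subsetneq H_2\subsetneq\cdots\subsetneq H_k=G$ be subgroups of a finite group $G$. There is a Cayley network on $G$ in which every $H_i$ supports a stable fixed point if and only if no $H_i$ with $i<k$ is normal in $H_{i+1}$. In that case all of these fixed points can be made strict.
\end{theorem}

The construction adds one subgroup at a time. Silencing the new neurons creates unstable modes, which we remove by feedback, using pole placement as in linear control theory \cite{won}. This feedback could destroy the fixed points already built. Condition (c) below prevents that by supplying, in every irreducible type, a subspace on which the inputs generated by the old fixed points are very small.

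\begin{lemma}\label{lem:chain}
Suppose that no $H_i$ is normal in $H_{i+1}$, and let $0<\eta\le1$. There are an equivariant matrix $B$ on $\R^G$ with $B\one=0$ and numbers $\mu_1,\dots,\mu_{k-1}>0$ such that:
\begin{enumerate}
\item[(a)] for $i\le k$, the matrix $B_{H_i}$ is positive stable on the zero-sum vectors of $\R^{H_i}$;
\item[(b)] for $i<k$, the vector $B\one_{H_i}$ equals $-\mu_i$ on $H_i$ and is strictly larger elsewhere;
\item[(c)] every nontrivial irreducible representation $X$ of $G$ has a copy $R_X\subseteq\R^G$ with $\|P_{R_X}B\one_{H_i}\|\le\eta\mu_i$ for all $i<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, take $B=I-J/|G|$. For $k\ge2$, put
\[
H=H_{k-1},\qquad n=|G|,\qquad \delta=\frac1{10\sqrt n},\qquad \gamma=\eta\delta,\qquad M=(1+2/\delta)^n.
\]
Apply the induction hypothesis to the chain ending at $H$, with $\eta/(2M\sqrt n)$ in place of $\eta$. Let $B'$ and $\mu_i'$ be the resulting matrix and numbers, and let $R'\subseteq\R^H$ be the sum of the subspaces given by (c).

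\medskip\noindent\emph{Step 1: subspaces.}
Let $U\subseteq\R^G$ consist of the functions that are constant on each left coset of $H$. Let $D$ be the equivariant block-diagonal matrix with a copy of $B'$ on each left coset. It vanishes on $U$, preserves $U^\perp$, and is positive stable on $U^\perp$. Let $R\subseteq U^\perp$ be the sum of the left translates of $R'$. Since $R'$ is an orthogonal sum of at most $n$ subspaces satisfying (c),
\begin{equation}\label{eq:quiet}
\|P_RD\one_{H_i}\|=\|P_{R'}B'\one_{H_i}\|\le\frac{\eta\mu_i'}{2M}\qquad(i<k-1).
\end{equation}
The representations $R$ and $U^\perp$ are induced from $R'$ and from the zero-sum subspace of $\R^H$. The latter two contain the same irreducible types, so $R$ and $U^\perp$ do as well.

Let $N$ be the normal closure of $H$ in $G$. By assumption $|N|\ge2|H|$. Write $U$ as an orthogonal sum $\R\one\oplus U_0\oplus U_1$, where $\R\one\oplus U_0$ consists of the functions constant on cosets of $N$. We claim that every irreducible subspace $X\subseteq U_1$ has a copy in $U^\perp$, and hence in $R$. Otherwise every equivariant map sends $X$ into $U$. Right translations are equivariant, so each $f\in X$ is then invariant under right multiplication by every conjugate of $H$. Thus $f$ is constant on cosets of $N$, which contradicts $X\subseteq U_1$.

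\medskip\noindent\emph{Step 2: the matrix.}
For each irreducible type in $U_1$, write its isotypic part of $U_1$ as an orthogonal sum $X_1\oplus\cdots\oplus X_r$, and choose a further copy $X_{r+1}\subseteq R$. Identify these copies by equivariant isometries, writing $v_j\in X_j$ for corresponding vectors. Define real numbers $f_1,\dots,f_r$ by
\[
z^r+f_rz^{r-1}+\cdots+f_1=\Bigl(z-\frac{1+\gamma}{\delta}\Bigr)^r,
\]
and set
\[
Tv_j=v_{j+1}\quad(1\le j\le r),\qquad Fv_{r+1}=\sum_{j=1}^rf_jv_j.
\]
After doing this for all types, extend each of $T$ and $F$ by zero on the orthogonal complement of its domain. Both maps are equivariant, with $\|T\|\le1$ and $\|F\|\le M$. Also $F=P_UFP_R$, so $F^2=0$ and $DF=0$. For small $\varepsilon>0$, define
\[
E=-P_{U_1}+\gamma P_{U_0}+\delta T,\qquad B=(I+F)D+\varepsilon E.
\]
Then $E=EP_U$ and $B\one=0$.

\medskip\noindent\emph{Step 3: condition (a).}
The range of $FD$ lies in $U$, so each column of $(FD)_H$ is constant. This matrix commutes with $H$, so it is a multiple of $J$, and $FD\one_H=0$ gives $(FD)_H=0$. Similarly, each row of $E_H$ is constant, so $E_H$ is a multiple of $J$. Hence $B_H-B'$ is a multiple of $J$, and (a) holds for $i<k$.

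For $i=k$, we conjugate:
\[
(I-F)B(I+F)=D+\varepsilon\widetilde E,\qquad \widetilde E=(I-F)E(I+F).
\]
The block of $\widetilde E$ from $U$ to $U$ is $(P_U-F)E$. On $U_0$ it equals $\gamma I$. On $X_1\oplus\cdots\oplus X_r$ it acts as $-I+\delta C$, where $C$ is the companion matrix of the polynomial above. So its only eigenvalue on $U_0\oplus U_1$ is $\gamma$.

Let $Y$ be a nontrivial isotypic component of $\R^G$, and put $d=\dim(Y\cap U)$. Dividing the $d$ rows belonging to $Y\cap U$ by $\varepsilon$ shows that, as $\varepsilon\to0$,
\[
\varepsilon^{-d}\det\bigl((D+\varepsilon\widetilde E-\varepsilon zI)|_Y\bigr)\longrightarrow(\gamma-z)^d\det\bigl(D|_{Y\cap U^\perp}\bigr)
\]
locally uniformly in $z$. Thus $d$ eigenvalues of $B|_Y$ have the form $\varepsilon(\gamma+o(1))$. The others converge to the eigenvalues of $D|_{Y\cap U^\perp}$. All have positive real part for small $\varepsilon$, which proves (a).

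\medskip\noindent\emph{Step 4: condition (b).}
By equivariance, $B\one_{H_i}$ is constant on $H_i$. Call its value there $-\mu_i$. We have $B\one_H=\varepsilon E\one_H$, and
\[
-P_{U_1}\one_H=-\one_H+\frac{|H|}{|N|}\one_N,\qquad \|(\gamma P_{U_0}+\delta T)\one_H\|\le\frac15.
\]
Hence $E\one_H$ is at most $-3/10$ on $H$ and at least $-1/5$ elsewhere. This proves (b) for $i=k-1$, with $\mu_{k-1}\ge3\varepsilon/10$.

Now let $i<k-1$. The vector $(I+F)D\one_{H_i}$ agrees with $B'\one_{H_i}$ on $H$. Outside $H$ its entries have absolute value at most $\mu_i'/2$, by \eqref{eq:quiet}. So it takes its minimum $-\mu_i'$ exactly on $H_i$. Hence (b) holds for small $\varepsilon$, and $\mu_i\to\mu_i'$. We may therefore assume that $\mu_i\ge\mu_i'/2$ and $\mu_i\ge3\varepsilon/10$.

\medskip\noindent\emph{Step 5: condition (c).}
If $X$ does not occur in $U$, then it occurs in $U^\perp$, and we choose $R_X\subseteq R$. Both $E$ and $F$ factor through $U$, so $P_{R_X}B=P_{R_X}D$. The required bounds follow from \eqref{eq:quiet} and $D\one_H=0$.

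If $X$ occurs in $U$, let $Y$ be its isotypic component. By Step 3, $B|_Y$ has an eigenvalue of modulus at most $2\varepsilon\gamma$, so its least singular value is at most $2\varepsilon\gamma$. The corresponding eigenspace of $BB^T|_Y$ is invariant, and we choose $R_X$ inside it. Then
\[
\|P_{R_X}B\one_{H_i}\|\le2\varepsilon\gamma\sqrt n=\frac{\eta\varepsilon}{5}\le\eta\mu_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
If no $H_i$ is normal in $H_{i+1}$, apply Lemma~\ref{lem:inhibit} to the matrix of Lemma~\ref{lem:chain} and the vectors $\one_{H_i}$. Each $B_{H_i}$ commutes with $H_i$, so it has constant row and column sums. Thus every $H_i$ supports a strict stable fixed point.

Conversely, suppose that $H=H_i$ and $H_{i+1}$ are stable supports and that $H$ is normal in $H_{i+1}$. Restrict the network to $H_{i+1}$, so that $A$ is positive stable. Let $s$ be the row sum of $A_H$. The fixed point on $H$ is $\one_H/s$, so $A\one_H\ge s\one$, with equality on $H$. By normality, the functions constant on cosets of $H$ are exactly those fixed by left translation by $H$, so $A$ preserves this space. In the basis of coset indicators, $A$ acts by an $m\times m$ matrix, $m\ge2$, whose diagonal entries equal $s$ and whose other entries are at least $s$. Its eigenvalue on $\one$ is at least its trace $ms$. The other $m-1$ eigenvalues then have nonpositive sum, a contradiction.
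\end{proof}

For instance, a single Cayley network on $S_m$ has all of $S_2\subsetneq S_3\subsetneq\cdots\subsetneq S_m$ as stable supports. The same holds for the nested dihedral groups of orders $2,6,18,\dots,2\cdot3^m$. In both cases every left coset of every term is a stable support too.

\section{Classification of Cayley networks}\label{sec:class}
Theorem~\ref{thm:chain} shows that every finite group with a non-normal subgroup admits nesting. For groups such as $Q_8\times\Z_3$, it shows that the smaller support cannot be a subgroup, so we need a second construction. We split the network into two halves and place a rectified wave on one half, as in the ring model \cite{bbs}. We then couple the halves in a way that stabilizes the uniform state and hardly affects the wave.

\begin{lemma}\label{lem:halves}
Let $\Gamma$ be transitive on $\Omega$ and preserve a partition $\Omega=K\sqcup K'$ into two nonempty parts. Let $\iota$ be an involution of $\Omega$ with $\iota(K)=K$. Suppose that $U$ and $U'$ are nonzero, mutually orthogonal invariant subspaces such that:
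\begin{enumerate}
\item every $f\in U+U'$ is odd, meaning that $f\circ\iota=-f$;
\item $U$ and $U'$ are closed under multiplication by $\one_K$;
\item some equivariant isometry $T$ from $U$ onto $U'$ sends functions supported in either part to functions supported in the other.
\end{enumerate}
Then $\Gamma$ admits nesting.
\end{lemma}

\begin{proof}
By transitivity the two parts have the same size $m$. Put $\delta=1/(4m)$, and extend $T$ by zero on $U^\perp$. Let $J'_{ij}=1$ if $i$ and $j$ lie in different parts, and $J'_{ij}=0$ otherwise. Define the equivariant matrix
\[
B=I-2P_U+P_{U'}+\delta T-3\delta^{-1}T^T+2\delta J'+\kappa J,
\]
where $\kappa>0$ is large enough to make all entries positive. Odd functions sum to zero on each part, so $J$ and $J'$ vanish on $U\oplus U'$. There $B$ acts by the block matrix
\[
\begin{pmatrix}-1&-3/\delta\\ \delta&2\end{pmatrix},
\]
whose characteristic polynomial is $z^2-z+1$. On $\one$ and $\one_K-\one_{K'}$, the eigenvalues of $B$ are $3/2+2m\kappa$ and $1/2$. On the remaining orthogonal complement it is the identity. So $B$ is positive stable.

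The projections $P_U$ and $P_{U'}$ are block diagonal with respect to $K\sqcup K'$, while $T$, $T^T$ and $J'$ have zero diagonal blocks. In particular, $B_K$ is symmetric. For small $\eta\ge0$, consider
\[
\mathcal E_\eta(x)=\tfrac12x^T(B-\eta I)x-\one^Tx
\]
on the nonnegative vectors supported in $K$. The odd part $(x-x\circ\iota)/2$ of a nonnegative vector has squared norm at most $\|x\|^2/2$, so $2\|P_Ux\|^2\le\|x\|^2$. With $s=\one^Tx$, this gives
\[
\mathcal E_0(x)\ge\tfrac12\|P_{U'}x\|^2+\tfrac{\kappa}{2}s^2-s\ge-\frac1{2\kappa}.
\]
Equality holds throughout for $x=[u]_+$, where $u\in U$ is nonzero, supported in $K$, and scaled so that $s=1/\kappa$. Indeed, this $x$ has odd part $u/2$ and satisfies $\|x\|^2=\|u\|^2/2$. Every minimizer of $\mathcal E_0$ therefore has $P_{U'}x=0$ and $s=1/\kappa$. Then $T^Tx=0$ and $\|Tx\|\le s$, so
\begin{equation}\label{eq:off}
(Bx)_j=\delta(Tx)_j+2\delta s+\kappa s\ge1+\delta/\kappa\qquad(j\in K').
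\end{equation}

For small $\eta$, the matrix $B-\eta I$ is positive stable and its entries are bounded below by a positive constant. So the minimizers of $\mathcal E_\eta$ exist and are uniformly bounded, and their limit points as $\eta\to0$ minimize $\mathcal E_0$. By \eqref{eq:off}, for small $\eta$ they all satisfy $((B-\eta I)x)_j>1$ for $j\in K'$.

Choose such an $\eta$ so that, for every nonempty $\sigma\subseteq\Omega$, the matrix $B_\sigma-\eta I$ is invertible and $(B_\sigma-\eta I)^{-1}\one$ has no zero coordinate. This excludes only finitely many values, because each coordinate is a rational function of $\eta$ that is positive for large negative $\eta$.

Let $x$ minimize $\mathcal E_\eta$, and let $\tau\subseteq K$ be its support. The first-order conditions on $K$, together with the bound on $K'$, give $(B-\eta I)x\ge\one$, with equality on $\tau$. Equality at some $j\notin\tau$ would produce a zero coordinate for $\sigma=\tau\cup\{j\}$, so the other inequalities are strict. The second-order condition makes the symmetric matrix $B_\tau-\eta I$ positive semidefinite, and invertibility makes it positive definite. Finally, let $A$ be $B-\eta I$ divided by its common diagonal entry. The resulting $\Gamma$-network has a stable uniform state and a strict stable fixed point on $\tau$.
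\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a finite group.
\begin{enumerate}
\item If $G$ is abelian or $G\cong Q_8\times\Z_2^\ell$ with $\ell\ge0$, then a stable uniform state of a Cayley network on $G$ attracts every trajectory.
\item Otherwise, some Cayley network on $G$ has a stable uniform state and a strict stable fixed point of smaller support.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) was proved in Section~\ref{sec:minimal}. If $G$ has a non-normal subgroup, part (2) follows from Theorem~\ref{thm:chain}. By Dedekind's theorem \cite[Section 12.5]{hall}, a finite nonabelian group whose subgroups are all normal has the form $Q_8\times\Z_2^\ell\times O$, with $O$ abelian of odd order. It remains to treat these groups with $O$ nontrivial.

Let $\mathbf i,\mathbf j$ be the usual generators of $Q_8$. Put $K=\langle\mathbf i\rangle\times\Z_2^\ell\times O$, an abelian subgroup of index two, and let $\iota$ be multiplication by $-1\in Q_8$. For a complex character $\psi$ of $K$, define
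\[
V_\psi=\{f:G\to\mathbb C\ :\ f(gh)=f(g)\psi(h)\text{ for all }g\in G,\ h\in K\}.
\]
These spaces are nonzero and mutually orthogonal. Each is preserved by left translations and by multiplication by $\one_K$.

Choose a character $\chi$ that is nontrivial on $O$ and has $\chi(\mathbf i)=\sqrt{-1}$, and set $\chi'(h)=\chi(\mathbf j^{-1}h\mathbf j)$. Then $\chi'$ differs from $\chi$ at $\mathbf i$. It also differs from $\bar\chi$, because it agrees with $\chi$ on $O$ and a nontrivial character of odd order is not real. Let $U$ and $U'$ consist of the real parts of the functions in $V_\chi$ and $V_{\chi'}$. They lie in $V_\chi+V_{\bar\chi}$ and $V_{\chi'}+V_{\bar\chi'}$, so they are orthogonal. They consist of odd functions, since $\chi(-1)=\chi'(-1)=-1$. Finally, $(Tf)(g)=f(g\mathbf j)$ is an equivariant isometry from $U$ onto $U'$ that exchanges the two cosets of $K$. Lemma~\ref{lem:halves} now applies.
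\end{proof}

The networks in part (2) have $W_{ij}<0$ for all $i\ne j$. Since both fixed points are strict and stable, the nesting persists under small changes of the off-diagonal weights, including changes that break the symmetry.

\section{Other transitive symmetries}\label{sec:transitive}
For Cayley networks, we have shown that multiplicity-freeness is necessary as well as sufficient for forcing minimality. We now prove the same for three further families. The first consists of arbitrary transitive groups, with four interchangeable neurons at each site.

\begin{theorem}
Let $\Gamma$ be transitive on $\Omega$, and let $\Gamma\times\{\pm1\}^2$ act coordinatewise on $\Omega\times\{\pm1\}^2$. This action forces minimality if $\Gamma$ is multiplicity-free, and admits nesting otherwise.
\end{theorem}

\begin{proof}
The first case was covered in Section~\ref{sec:minimal}. In the second, some irreducible representation $X$ has equivariant isometric embeddings $\phi_1,\phi_2:X\to\R^\Omega$ with orthogonal images. Write neurons as $(\omega,a,c)$. Let $K$ be the set where $c=1$, and let $\iota$ change the sign of $a$. Let $U$ consist of the functions
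\[
(\omega,a,c)\mapsto a\,(\phi_1v_c)(\omega),\qquad v_1,v_{-1}\in X,
\]
and define $U'$ in the same way using $\phi_2$. Let $T$ replace $\phi_1v_c$ by $\phi_2v_{-c}$. These satisfy the hypotheses of Lemma~\ref{lem:halves}.
\end{proof}

Without the extra neurons, an action need not preserve any useful partition. We can still find a second fixed point by a topological argument, although it does not show that this fixed point is stable. We use a theorem of Steenrod and Whitehead \cite{sw}: if $e$ is a power of two and $d$ is odd, then any $e$ continuous tangent vector fields on $S^{ed-1}$ are linearly dependent at some point. The case $e=1$ is the hairy ball theorem. Recall also that the equivariant endomorphisms of an irreducible representation form a division algebra $\mathbb D$ of real dimension $1$, $2$ or $4$.

\begin{theorem}\label{thm:odd}
Let $\Gamma$ be transitive on $\Omega$, and let $X$ be an irreducible representation that occurs at least twice in $\R^\Omega$, with division algebra $\mathbb D$. Suppose that, for some subgroup $L$ of $\Gamma$, the fixed space $X^L$ has odd dimension over $\mathbb D$. Then some $\Gamma$-network has a stable non-minimal uniform state.
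\end{theorem}

\begin{proof}
Take equivariant isometric embeddings $\phi_1,\phi_2:X\to\R^\Omega$ with orthogonal images. Both images are orthogonal to $\one$, since the trivial representation occurs only once. For real $t$, put
\[
\alpha_t=\phi_1+t\phi_2,\qquad\beta_t=\phi_2-t\phi_1,
\]
so that $\beta_t^T\alpha_t=0$.

We first choose parameters that exclude a degenerate case. For $\tau\subseteq\Omega$ and real $t,\theta$, consider the following linear system in $x,y\in\R^\Omega$ and $v\in X$, with no sign constraints:
\begin{equation}\label{eq:degenerate}
x|_{\Omega\setminus\tau}=0,\qquad y|_\tau=0,\qquad x-y=\theta\one+\alpha_tv,\qquad\one^Tx=1,\qquad\beta_t^Tx=0.
\end{equation}
Its coefficients are polynomials in $t$ and $\theta$. So there is a nonzero polynomial $p(t,\theta)$ such that, for each $\tau$, the ranks of the coefficient matrix and of the augmented matrix are constant on $\{p\ne0\}$. Choose $t\ne0$ and distinct $\theta,\theta'<0$ with $p(t,\theta)\,p(-1/t,\theta')\ne0$.

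We claim that \eqref{eq:degenerate} has no solution at $(t,\theta)$, for any $\tau$. If it had a solution $(x,y,v)$, the rank criterion would give a solution $(x',y',v')$ at $(-1/t,\theta')$ with the same $\tau$. Since $\beta_{-1/t}=\alpha_t/t$ and $\alpha_{-1/t}=-\beta_t/t$, we have $\alpha_t^Tx'=0$ and $\alpha_{-1/t}^Tx=0$. The support conditions then give
\[
0=\langle x,y'\rangle-\langle y,x'\rangle=\langle x-y,x'\rangle-\langle x,x'-y'\rangle=\theta-\theta',
\]
a contradiction.

For $v\in X^L$, put $x(v)=[\theta\one+\alpha_tv]_+$ and $y(v)=[-\theta\one-\alpha_tv]_+$. The convex function $\one^Tx(v)$ vanishes near $0$. It tends to infinity along every ray, because $\alpha_tv$ has a positive coordinate when $v\ne0$. Its level set $\Sigma=\{v\in X^L:\one^Tx(v)=1\}$ therefore projects radially and homeomorphically onto the unit sphere of $X^L$. Since $x(v)$ is fixed by $L$, the continuous map $h(v)=\beta_t^Tx(v)$ takes $\Sigma$ into $X^L$.

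There is some $v\in\Sigma$ with $h(v)\in\mathbb Dv$. To see this, let $1,d_2,\dots,d_e$ be a real basis of $\mathbb D$. If there were no such point, then $v,d_2v,\dots,d_ev,h(v)$ would be linearly independent throughout $\Sigma$. Projecting the last $e$ vectors onto $v^\perp$ would contradict the theorem of Steenrod and Whitehead.

Fix such a $v$, write $h(v)=\lambda v$ with $\lambda\in\mathbb D$, and put $x=x(v)$ and $y=y(v)$. Since \eqref{eq:degenerate} has no solution, $\lambda\ne0$. The equivariant matrix
\[
B=I-\alpha_t\lambda^{-1}\beta_t^T
\]
satisfies $(B-I)^2=0$, so all of its eigenvalues equal $1$. Moreover, $Bx=x-\alpha_tv=\theta\one+y$ takes its minimum throughout the support of $x$. This support is proper, because $\theta\one+\alpha_tv$ has negative sum. Lemma~\ref{lem:inhibit} gives the required network.
\end{proof}

\begin{corollary}
Let $\Gamma$ be a transitive permutation group that has odd order or is isomorphic to a symmetric group. Then $\Gamma$ forces minimality if and only if it is multiplicity-free.
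\end{corollary}

\begin{proof}
By Proposition~\ref{prop:mf} and Theorem~\ref{thm:odd}, it suffices to find a suitable $L$ for each irreducible $X$. The dimension of $X$ over $\mathbb D$ divides the degree of a complex irreducible constituent, which divides $|\Gamma|$. So the trivial subgroup works when $|\Gamma|$ is odd. For a symmetric group we have $\mathbb D=\R$, and by Young's rule the irreducible representation indexed by a partition has a one-dimensional fixed space under the Young subgroup of that partition \cite[Lecture 4]{fh}.
\end{proof}

For example, let $m\ge3$. The action of $S_m$ on unordered pairs is multiplicity-free, so it forces minimality. Its action on ordered pairs of distinct elements contains the standard representation twice, so it does not.

\section{Conclusion}\label{sec:conclusion}
Nested stable fixed points do not require a distinguished neuron. For competitive networks on a finite group, symmetry forces a stable uniform state to be minimal exactly when the group is abelian or $Q_8\times\Z_2^\ell$. On those groups the stable uniform state is globally attracting, and on all others it can coexist with a smaller stable state. For chains of subgroups, normality of one term in the next is the only obstruction.

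The constructions in Sections~\ref{sec:chains} and~\ref{sec:class} also give nested stable communities of interchangeable species in the Lotka--Volterra system $\dot x_i=x_i(1-(Ax)_i)$. There the Jacobian on a support $\sigma$ is $-\operatorname{diag}(x_\sigma)A_\sigma$. In each case either $x_\sigma$ is constant or $A_\sigma$ is symmetric and positive definite, so stability carries over. Strictness makes the remaining eigenvalues negative.

Two questions about general transitive actions remain open. We do not know whether the parity hypothesis in Theorem~\ref{thm:odd} can be removed, which would make multiplicity-freeness the exact criterion for every action. We also do not know whether every action that fails to force minimality admits nesting.

Finally, our constructions use many different weights, whereas a combinatorial TLN has only two. The graph in the six-neuron counterexample to the target-free clique conjecture \cite{gen2} is not vertex-transitive. It would be interesting to know whether a combinatorial TLN on a vertex-transitive graph, with parameters in the legal range, can have a stable non-minimal uniform state.

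\begin{thebibliography}{99}

\bibitem{bbs} R. Ben-Yishai, R. Lev Bar-Or, and H. Sompolinsky, Theory of orientation tuning in visual cortex, \emph{Proc. Natl. Acad. Sci. USA} 92 (1995), 3844--3848.

\bibitem{cgm} C. Curto, J. Geneson, and K. Morrison, Fixed points of competitive threshold-linear networks, \emph{Neural Computation} 31 (2019), 94--155.

\bibitem{cgm0} C. Curto, J. Geneson, and K. Morrison, Stable fixed points of combinatorial threshold-linear networks, \emph{Advances in Applied Mathematics} 154 (2024), 102652.

\bibitem{cm} C. Curto and K. Morrison, Pattern completion in symmetric threshold-linear networks, \emph{Neural Computation} 28 (2016), 2825--2852.

\bibitem{flr} C. P. Fall, T. J. Lewis, and J. Rinzel, Background-activity-dependent properties of a network model for working memory that incorporates cellular bistability, \emph{Biological Cybernetics} 93 (2005), 109--118.

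\bibitem{ft} M. Forti and A. Tesi, New conditions for global stability of neural networks with application to linear and quadratic programming problems, \emph{IEEE Trans. Circuits Syst. I} 42 (1995), 354--366.

\bibitem{fh} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}, Springer, 1991.

\bibitem{gen} J. Geneson, Stable non-minimal fixed points of threshold-linear networks, arXiv:2511.05517 (2025).

\bibitem{gen2} J. Geneson, A six-neuron counterexample to the target-free clique conjecture, arXiv:2607.21396 (2026).

\bibitem{hall} M. Hall, Jr., \emph{The Theory of Groups}, Macmillan, 1959.

\bibitem{hp} W. E. Hong and R. L. Pego, Exclusion and multiplicity for stable communities in Lotka--Volterra systems, arXiv:2102.00611 (2021).

\bibitem{sw} N. E. Steenrod and J. H. C. Whitehead, Vector fields on the $n$-sphere, \emph{Proc. Natl. Acad. Sci. USA} 37 (1951), 58--63.

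\bibitem{won} W. M. Wonham, On pole assignment in multi-input controllable linear systems, \emph{IEEE Trans. Automatic Control} 12 (1967), 660--665.

\bibitem{xhs} X. Xie, R. H. R. Hahnloser, and H. S. Seung, Double-ring network model of the head-direction system, \emph{Physical Review E} 66 (2002), 041902.

\end{thebibliography}

\end{document}
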